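# Secretive learning in public

Claude

*Autonomous unpublished manuscript*

## Perfect secrecy in the sense of Baire category

**Abstract.** We study $n$ players who hold private data and independent private keys, share no secret, speak only in public and keep their conjectures to themselves. We prove that they can learn anything that is learnable in the limit from their pooled data, for an open dense set of keys, with perfect secrecy in the sense of Baire category. This secrecy holds against eavesdroppers of unlimited power and against every coalition that follows the protocol. A second protocol succeeds for all keys and is secretive against observers that learn in the limit. We then show that perfect secrecy is impossible if success is required for all keys, and that its analogue for random keys and success with probability one is false.

*Keywords:* Inductive inference; Interactive learning; Secrecy; Baire category; Secure computation

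## 1. Introduction and motivation

In Gold's model of learning [4], a scientist succeeds if his conjectures are eventually right, even if he never knows when this happens. Montagna and Osherson [13] let the object of study answer back, and Case and Kötzing [3] asked whether one player can learn another without being learned in return.

Skapinakis [17] took this question to $n$ players in an open environment, where every output is public, and found that secrecy generally fails. In particular, every injective player has a *protector*, who learns anyone that learns him. As a way out, he proposed teams whose members communicate in secret, and whose outputs can be turned into predictions within the team.

This work asks whether such a team must be given its secret channels. Can strangers, whose every word is overheard, learn something together and reveal nothing else?

There are good reasons to expect that they cannot. Against an observer of unlimited power, a finite public conversation creates no secret [16,10], and two players cannot even compute the conjunction of their bits privately [9]. General secure computation therefore relies on further assumptions, such as computational hardness [5]. Allowing the conversation to go on forever does not help either, if the players make their private choices at random and must succeed with probability one (Theorem 5.1).

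We show that the answer changes when "almost all choices" is understood in the sense of Baire category. Our results are the following.

- Everything learnable in the limit from the players' pooled data can be learned in public, for an open dense set of keys, with perfect secrecy in the sense of category (Theorem 3.1). The observer may be any function of the entire infinite conversation, and may be helped by any coalition of players who follow the protocol.
- Success can be guaranteed for all keys if secrecy is required only against observers that learn in the limit (Theorem 4.1). As a consequence, recursive strangers can always learn each other privately, while no protector learns any of them for all choices of keys (Theorem 4.2).
- Perfect secrecy cannot be combined with success for all keys (Theorem 5.2), and it requires the receiver of a message to react to the sender (Theorem 5.3).

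As in the proposal of [17], and unlike in its impossibility theorems, a player's conjectures are not part of his public output. Our notion of secrecy is qualitative: it says which observations are negligible, and assigns no probabilities to the others.

The definition is a topological form of the possibilistic secrecy studied by Halpern and O'Neill [7]. Comeagre sets of runs are also used to define fairness in concurrent systems [19]. Cryptography with infinite resources was considered by Woodruff and van Dijk [20], who rule out key agreement in an algebraic model, and by Patarin [14]. Barmpalias and Zhang [1] construct computable one-way functions on the reals. Mehrotra, Velegkas, Yu and Zhou [11] study differential privacy in the limit, which concerns what the output of a single learner reveals. Hiding a message among decoys, as we do in Section 4, is an idea found in [12,15,6], and our use of locked positions descends from Blum and Blum [2]. We know of no earlier result on key agreement or secure computation for generic keys.

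## 2. Background

We follow the notation of [17], and refer to Kechris [8] for descriptive set theory. We write $\phi_e$ for the partial recursive function with code $e$, and $f[t]$ for the array $f(0),\dots,f(t-1)$. For tuples of functions, this notation applies to each coordinate. Finite objects are identified with their codes.

There are $n\ge 2$ players. Player $i$ holds *data* $x_i\in\mathbb N^{\mathbb N}$ and a *key* $\kappa_i\in\mathbb N^{\mathbb N}$, which represents his free choices. A *protocol* consists of recursive functions $h_i$ and $\hat h_i$, for $i=1,\dots,n$. The public outputs are given by
$$p_i(0)=0,\qquad p_i(t)=h_i(x_i[t],\kappa_i[t],p[t])\quad(t\ge1),$$
where $p=(p_1,\dots,p_n)$ is the *transcript*. At stage $t\geq 1$, player $i$ also makes the private conjecture $\hat h_i(x_i[t],\kappa_i[t],p[t])$. Thus he reads one new entry of his key at each stage. When his data and key are recursive, he is a player in the sense of [17], and $p$ is obtained by crossfeeding.

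A *task* is a recursive function $M$ that maps $x[t]=(x_1[t],\dots,x_n[t])$ to a tuple in $\mathbb N^n$. We write $x\in\operatorname{dom}M$ if $M(x[t])$ converges, and denote the limit by $M(x)=(M_1(x),\dots,M_n(x))$. A protocol *succeeds* on $(x,\kappa)$ if the conjectures of each player $i$ converge to $M_i(x)$. Tasks include sending a message, evaluating a recursive function of private numbers, and Ex-identifying a function whose values are scattered among the players.

A *position* is a tuple $\rho$ of $n$ arrays of the same length, regarded as an initial segment of the keys. Together with the data, a position of length $t$ determines the stages up to $t$. The sets of keys extending a position form a basis for the product topology. *Almost all* means all but a meagre set, in this topology, unless we mention a measure. A set is *effectively comeagre* if it is the intersection of a uniformly recursively enumerable sequence of dense open sets.

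A *coalition* is a set $C$ of players. Its *view* is $V_C(x,\kappa)=((\kappa_i)_{i\in C},p)$, and $C=\emptyset$ represents an eavesdropper. We write $x\sim_C x'$ if $x,x'\in\operatorname{dom}M$ and, for all $i\in C$, we have $x_i=x'_i$ and $M_i(x)=M_i(x')$. These are the pairs that the coalition is not entitled to tell apart.

**Definition 2.1.** A protocol for $M$ is *perfectly secretive* if, for every coalition $C$, all $x\sim_C x'$ and every set $A$ of views,
$$\{\kappa: V_C(x,\kappa)\in A\}\text{ is meagre}\iff\{\kappa: V_C(x',\kappa)\in A\}\text{ is meagre}.$$
It is *secretive in the limit* if this holds for all $F_\sigma$ sets $A$.

Under perfect secrecy, a conclusion that an observer reaches for almost all keys with data $x$ is also reached for almost all keys with data $x'$. The same is true of a conclusion reached on a non-meagre set of keys. The second notion covers all observers that learn in the limit, recursive or not, because the views on which a function of finite views converges to a given value form an $F_\sigma$ set.

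The definition leaves no room for a shared secret. The observer knows the protocol, and the keys range over the whole product space, in which equal keys, for example, form a meagre set.

### 2.1. Tools

In the *Banach–Mazur game* for a set $S$ of keys, two contestants, I and II, take turns properly extending a position. Contestant II wins if the resulting tuple of keys is in $S$.

**Theorem 2.2** (Banach–Mazur [8, 8.33]). *For any set $S$, contestant II has a winning strategy if and only if $S$ is comeagre.*

**Theorem 2.3** (ERT [18]). *If $f_1,\dots,f_n$ are partial recursive functions of arity $n+1$, there are $e_1,\dots,e_n$ such that $\phi_{e_i}(y)=f_i(e_1,\dots,e_n,y)$ for all $i$ and $y$.*

We also use the familiar *cut-and-paste* property, which follows by induction on the stages. If two runs have the same $p[t]$, then so does any run in which each player takes his data and key from one of the two.

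## 3. Perfect secrecy

**Theorem 3.1.** *For every task $M$ there is a perfectly secretive protocol that, for each $x\in\operatorname{dom}M$, succeeds on an open dense set of keys.*

We first describe the idea for two players who want to test whether they hold the same bit. Each has a private *floor*, and says only numbers at or above it. He may raise his floor at any time. He may also lower it to a number he has just heard, and then further, as long as he does not cross a *tooth*. His teeth are the positive even integers if his bit is 0, and the odd ones if it is 1.

If the bits differ, the players can help each other all the way down to 0, since each can pass the teeth that stop the other. If the bits agree, the mechanism is a ratchet: once both floors are above a tooth, nothing below it is ever said again. For almost all keys this happens at higher and higher teeth. An observer then sees numbers tending to infinity, and cannot tell whether they are held up by even teeth or by odd ones.

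### 3.1. The ratchet

We may assume that the data are binary. Indeed, player $i$ can replace $x_i$ by $0^{x_i(0)}1\,0^{x_i(1)}1\cdots$, and $M$ can be applied to the longest arrays of equal length that can be decoded.

For a tuple $y$ of $n$ binary sequences, let
$$\gamma(y)=\sum_{t\ge0}\sum_{i=1}^n 2y_i(t)\,3^{-(nt+i)}.$$
For a tuple $\eta$ of binary arrays of length $t$, let $K(\eta)\subseteq[0,1]$ be the closed interval of length $3^{-nt}$ whose left endpoint is obtained by padding $\eta$ with zeros and applying $\gamma$. These are intervals from the construction of the Cantor set, and different tuples of the same length give disjoint intervals.

Fix a recursive list $z^1,z^2,\dots$ in which every element of $\mathbb N^n$ appears infinitely often. For a player $i$ and a number $z$, let $F_i^t(z)$ be the union of the intervals $2k+K(\eta)$, where $k\ge1$, $\eta$ has length $t$, and
$$\eta_i=x_i[t],\qquad z^k_i=z,\qquad M(\eta[s])=z^k\ \text{ whenever } k\le s\le t .$$
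These sets are closed and decrease with $t$. Player $i$ can decide from $x_i[t]$ whether a bounded rational interval meets $F_i^t(z)$.

The intersection $F_i(z)=\bigcap_tF_i^t(z)$ consists of the reals $2k+\gamma(y)$ such that $y_i=x_i$, $z^k_i=z$ and $M(y[s])=z^k$ for all $s\ge k$. A real of this form determines both $k$ and $y$. Hence, for $x\in\operatorname{dom}M$,
$$F_1(z_1)\cap\dots\cap F_n(z_n)\ne\emptyset\iff(z_1,\dots,z_n)=M(x).\tag{1}$$
When the tuple is $M(x)$, we call the points of this intersection the *teeth of $x$*. They are positive and unbounded, since $2k+\gamma(x)$ is a tooth for every large $k$ with $z^k=M(x)$.

Each player keeps a floor $c$ and a guess $z$, both initially 0. The public outputs are non-negative rationals, and everyone says 0 at stage 0. Each key entry is read as a *proposal* $(z^*,c^*,v^*)$, where $z^*\in\mathbb N$ and $c^*,v^*$ are non-negative rationals. Every such triple is coded by some entry.

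> **Algorithm 3.1:** Stage $t\ge1$ of player $i$.
>
> Read the next proposal $(z^*,c^*,v^*)$;
>
> Let $u$ be the least number said by any player at stage $t-1$;
>
> If $u=0$, set $z:=z^*$;
>
> If $c^*\ge\min(c,u)$, or if $[c^*,\min(c,u)]\cap F_i^t(z)=\emptyset$, set $c:=c^*$;
>
> **Say** $\max(v^*,c)$ and privately conjecture $z$

With a suitable proposal, a player can always keep or raise his floor, and can say any rational at or above it.

Fix $x\in\operatorname{dom}M$. The guess of player $i$ is *correct* if it equals $M_i(x)$. A position is *locked at $d$* if $d$ is a tooth of $x$, all guesses are correct and all floors are greater than $d$.

**Lemma 3.2.** *If a position is locked at $d$, so are all its extensions. In particular, every number said afterwards is greater than $d$.*

**Proof.** The numbers said at the last stage are at least the floors, so at the next stage $u>d>0$. Hence no guess changes, and $\min(c,u)>d$ for every player. If player $i$ proposes $c^*\le d$, then $d\in[c^*,\min(c,u)]\cap F_i^t(z)$, and the proposed floor is rejected. All floors therefore stay above $d$. □

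**Lemma 3.3.** *Every position has a locked extension.*

**Proof.** Suppose that all guesses are correct, or that 0 was said at the last stage. Let every player propose his correct guess, and a floor that is above both his current floor and some fixed tooth. The resulting position is locked.

It remains to show that, if the guesses $(z_1,\dots,z_n)$ are not all correct, the keys can be extended so that someone says 0. Until that happens, the guesses do not change.

Let $B$ bound the current floors. By (1) and compactness, there is $t_0$ such that no point of $[0,B]$ lies in all the sets $F_i^{t_0}(z_i)$. By the Lebesgue number lemma, there is a rational $\delta>0$ such that every subinterval of $[0,B]$ of length at most $\delta$ misses one of these sets.

Let all players keep their floors and say them, for at least one stage and until stage $t_0$ has passed. The least number said, $u$, is now the least floor, so $\min(c,u)=u$ for every player. If $u>0$, let everyone propose $c^*=\max(0,u-\delta)$ and $v^*=0$. At least one player accepts this floor, and it becomes both the least floor and the least number said. After finitely many repetitions, someone says 0. □

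The keys that extend a locked position thus form an open dense set, and the protocol succeeds on all of them.

### 3.2. One conversation, two explanations

We now show that, for almost all keys, the very same view is produced by any other data that the coalition should not be able to exclude. The keys that do this can themselves be chosen in any prescribed comeagre set.

**Lemma 3.4.** *Let $x\sim_Cx'$ and let $G$ be a comeagre set of keys. For almost all $\kappa$ there is $\kappa'\in G$ such that $V_C(x',\kappa')=V_C(x,\kappa)$.*

**Proof.** We consider pairs of positions $\rho,\rho'$, where the first is run with data $x$ and the second with data $x'$. Call them *twins* if they have the same length, agree on the keys of $C$ and produce the same transcript. Each member of $C$ then has the same floor and the same guess in both.

Say that $\rho$ *leads* $\rho'$ if they are twins and every number said after $\rho$, in any extension of $\rho$, is at least the floor that each player outside $C$ has in $\rho'$. We use two operations. Both are also available with the roles of $x$ and $x'$ exchanged.

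*Copying.* Suppose that $\rho$ leads $\rho'$ and that $\sigma$ extends $\rho$. Extend $\rho'$ to a position $\sigma'$ as follows. The members of $C$ use their entries from $\sigma$. At each new stage, every other player proposes his correct guess for $x'$, his current floor, and the number that he says in $\sigma$. Since $\rho$ leads $\rho'$, this number is not below his floor, so he does say it. By induction on the stages, $\sigma$ and $\sigma'$ are twins. The floors outside $C$ have not moved, so $\sigma$ leads $\sigma'$.

*Passing the lead.* Suppose that $\rho$ and $\rho'$ are twins, and that all guesses are correct in both. Choose a tooth $d$ of $x'$ above all floors in both positions, and a rational $v>d$. Add one stage to each position, in which every player proposes his current guess and $v^*=v$.

- In the run with $x'$, all players propose the floor $v$.
- In the run with $x$, the members of $C$ propose the floor $v$, and the others keep their floors.

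Everyone says $v$ in both runs, so the new positions $\sigma,\sigma'$ are twins, and their guesses are correct. The position $\sigma'$ is locked at $d$, while the floors outside $C$ in $\sigma$ are below $d$. By Lemma 3.2, $\sigma'$ leads $\sigma$.

We now give a strategy for II in the Banach–Mazur game, played on the keys for $x$. Let $D_0,D_1,\dots$ be dense open sets whose intersection is contained in $G$. During the game, II maintains a twin of the current position.

The empty position leads its twin, because all floors are 0. After the first move of I, contestant II extends the position to a locked one, by Lemma 3.3, and copies it. All guesses in the copy are correct. For players outside $C$, this holds because they adopt a correct guess at stage 1 and never propose another. For members of $C$, it holds because $M_i(x)=M_i(x')$. From this point on, the leading position is always locked, so the same reasoning keeps all guesses correct.

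In his $m$th turn, counting from 0, contestant II does the following.

1. He passes the lead to the position for $x'$.
2. He extends that position so that all keys extending it are in $D_m$.
3. He copies this extension to the position for $x$.
4. He passes the lead back, and plays the resulting position for $x$.

When I replies, II copies the reply to the position for $x'$, and begins his next turn.

The play produces keys $\kappa$ and $\kappa'$ with arbitrarily long initial segments that are twins. Hence $V_C(x,\kappa)=V_C(x',\kappa')$, and $\kappa'\in\bigcap_mD_m\subseteq G$. Theorem 2.2 now gives the result. □

**Proof of Theorem 3.1.** Success follows from Lemmas 3.2 and 3.3. For secrecy, let $x\sim_Cx'$ and suppose that $\{\kappa':V_C(x',\kappa')\in A\}$ is meagre. Apply Lemma 3.4 with $G$ the complement of this set. Then $V_C(x,\kappa)\notin A$ for almost all $\kappa$. The converse follows by symmetry. □

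The phenomenon already occurs among recursive players.

**Corollary 3.5.** *Let $x\sim_Cx'$ be recursive and let $G$ be effectively comeagre. There are recursive keys $\kappa,\kappa'\in G$ such that the protocol succeeds on both $(x,\kappa)$ and $(x',\kappa')$, and $V_C(x,\kappa)=V_C(x',\kappa')$.*

**Proof.** Fix a locked position for $x$, the values $M(x)$ and $M(x')$, and a stage by which $M$ has converged on both data. Given this finite information, the strategy above is recursive. Play it against a recursive opponent who enters the $m$th dense open set defining $G$ in his $m$th reply. Both resulting keys are recursive, lie in $G$ and extend locked positions. □

The assumption that the goal is given by a task loses nothing. Suppose that, for each $x$ in some class, the conjectures of a protocol converge to a fixed tuple for almost all keys. By Baire's theorem, this tuple is the only $z$ for which some position forces all later conjectures to equal $z$. A pair consisting of a position and a tuple that lacks this property is refuted by a finite part of $x$. The tuple in the first unrefuted pair therefore defines a task with the same limit. So a team can learn in secret exactly what a single scientist could learn from all of its data.

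## 4. Players that never fail

The ratchet may fail on a nowhere dense set of keys, and we will see in Section 5 that this is unavoidable under perfect secrecy. The adversaries of [3,17], however, are learners. Against observers that learn in the limit, the exceptional keys can be removed.

### 4.1. Secrecy in the limit

**Theorem 4.1.** *For every task $M$ there is a protocol that is secretive in the limit and succeeds on $(x,\kappa)$ for all $x\in\operatorname{dom}M$ and all keys $\kappa$.*

The idea is that each player speaks on many lines, giving his real data on one and invented data on the others. He returns to the real line infinitely often, but no finite part of the conversation shows whether a line has been abandoned.

**Proof.** Say that a finite view is *produced from* $(x,\rho)$ if it is an initial segment of $V_C(x,\kappa)$ for some $\kappa$ extending $\rho$. We will establish the following property.

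> $(*)$ For every coalition $C$, all $x\sim_Cx'$ and every position $\rho$, there is a position $\rho'$ such that every finite view produced from $(x',\rho')$ is also produced from $(x,\rho)$.

This implies secrecy in the limit. If an $F_\sigma$ set has a non-meagre preimage for $x$, then one of its closed pieces contains the views of all keys extending some $\rho$. By $(*)$, this piece also contains the views for $x'$ of all keys extending $\rho'$.

It is enough to give a protocol in which player 1 learns $M_1(x)$. We then run $n$ copies in parallel, with a different player in the first role in each, using separate components of the key entries. Property $(*)$ passes to the combined protocol, by choosing $\rho'$ for each copy and extending these positions to a common length.

*The protocol.* The stages are grouped into rounds $t=1,2,\dots$. In each round, players $1,\dots,n$ in turn make a *call* $(\ell_i,e_i)$, consisting of a number, called a *line*, and an array. Let $a_{n+1}$ be the first coordinate of $M(e_1,\dots,e_n)$, or 0 if the arrays have different lengths. Then players $n,\dots,2$ in turn give *answers* $a_n,\dots,a_2$. A player outputs 0 when it is not his turn.

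For each $i\le n+1$, the rounds are partitioned into *$i$-sessions*. There is only one 1-session. Two rounds of an $i$-session $S$ are in the same $(i+1)$-session if player $i$ calls the same line in both, and calls no smaller line in the rounds of $S$ between them. The $i$-session of the current round is thus known when player $i$ has to call.

For each $i$-session, player $i$ keeps a record $(\ell,Q,J,a)$, consisting of a line, two queues and a value. He uses one key entry per round and ignores the others. This entry is read as a number $\ell^*$ and three arrays $w^*,J^*,e^*$. Below, $\star$ is a special symbol, and $w^*+\ell+1$ is obtained by adding $\ell+1$ to each entry of $w^*$.

> **Algorithm 4.1:** Round $t$ of player $i$, using the record of the current $i$-session.
>
> Read $(\ell^*,w^*,J^*,e^*)$;
>
> If this round opens the session, set $\ell:=\ell^*$, $Q:=w^*\star$, $J:=J^*$ and $a:=0$;
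>
> Otherwise, if $Q$ is empty, set $Q:=(w^*+\ell+1)\star$;
>
> Remove the first item of $Q$;
>
> If it is a number $m$, **call** $(m,e^*)$;
>
> If it is $\star$, **call** $(\ell,x_i[t])$ and, once $a_{i+1}$ is known, set $a:=a_{i+1}$;
>
> For $i>1$: if $J$ is not empty, remove its first item and **answer** with it, and otherwise **answer** $a$

Player 1 conjectures his value $a$. Calls that come from $\star$ are *genuine*. Note that no call depends on any answer.

A player can *imitate* any finite sequence of calls and answers in a session, whatever his data and his choice of $\ell^*$. He loads the lines into $w^*$ and the answers into $J^*$ when the session opens, and supplies the arrays through $e^*$.

*Success.* Let $z=M_1(x)$ and let $S_1$ be the 1-session. If $S_i$ is an infinite $i$-session, player $i$ makes infinitely many genuine calls in it. After the first of these, all his other calls in $S_i$ are on lines greater than $\ell$. The genuine calls therefore lie in a single infinite $(i+1)$-session $S_{i+1}$, which contains no other rounds after the first of them. We call $S_1,\dots,S_{n+1}$ the *main sessions*.

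Call a round $t\in S_{n+1}$ *settled* if the following hold:

- all its calls are genuine;
- $M(x[s])=M(x)$ for all $s\ge t$;
- at its end, the main records have value $z$, and those of players $i>1$ have $J$ empty.

All sufficiently late rounds of $S_{n+1}$ are settled. Indeed, the queues $J$ eventually run out, and the value $a_{n+1}=z$ is then passed down to player 1 within one round.

After a settled round, however the keys are continued, the main sessions stay the same and their values remain $z$. To see this, note that player $i$ overwrites his main value only in rounds of $S_{i+1}$. In those rounds $a_{i+1}=z$, by downward induction on $i$. In particular, the conjectures of player 1 converge to $z$.

*Proof of $(*)$.* If $C$ contains all players, then $x=x'$. Otherwise, let $j$ be the least player outside $C$. Extend $\rho$ so that it ends with a settled round $t_0$, and let $\ell$ be the line in the main record of player $j$.

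Call a finite view, made of complete rounds, *admissible* if:

- it extends the view given by $(x,\rho)$, and all its outputs have the prescribed form;
- the members of $C$ follow Algorithm 4.1, with their data and the keys shown in the view;
- in the rounds of $S_j$ after $t_0$, player $j$ calls only lines greater than $\ell$ and, if $j>1$, answers only $z$.

We first show that every admissible view is produced from $(x,\rho)$. Consider a round after $t_0$. If it lies in $S_i$ for some $i<j$, then player $i$ calls either his main line, which leads to $S_{i+1}$, or a greater one. As he called his main line in round $t_0$, a greater line leads to a session opened after $t_0$. The same is true of every call of player $j$ in $S_j$. Moreover, all sessions contained in a session opened after $t_0$ are also opened after $t_0$.

Hence, apart from $S_j$, the players outside $C$ act only in sessions opened after $t_0$. There they can imitate the given view. In $S_j$, the queue $Q$ is empty at the end of round $t_0$. At his next visit, player $j$ can therefore load all the required lines, which are greater than $\ell$. He makes no further genuine call within the given view, so his value stays $z$ and he answers $z$, as required.

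It remains to find $\rho'$ from which, with data $x'$, only admissible views and their initial segments are produced. Choose keys $\kappa'$ as follows. Up to round $t_0$, the members of $C$ use their entries from $\rho$, and the other players imitate the run of $(x,\rho)$. When opening $S_j$, player $j$ chooses the line $\ell+1$. The remaining entries are arbitrary.

The first $t_0$ rounds of the view are then the same as for $(x,\rho)$. However the keys continue, player $j$ afterwards calls only lines greater than $\ell$ in $S_j$. If $j=1$, we can take $\rho'$ to be the position at the end of round $t_0$.

If $j>1$, then $1\in C$, so $M_1(x')=z$. The session $S_j$ is still the main session of player $j$, since it is determined by the players before him, who are all in $C$. Take a settled round $t_1>t_0$ of the run $(x',\kappa')$. Let $\rho'$ be the position at the end of that round, modified by appending $t_1$ copies of $z$ to the array $J^*$ with which $j$ opened $S_j$.

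This modification changes no call, and no answer of a player after $j$. So the main value of player $j$ is still $z$ from the end of round $t_1$ on, for every continuation of the keys. Each of his answers in $S_j$ after round $t_0$ is either one of the appended copies of $z$, or is given after round $t_1$ and equals this value. Thus the views produced from $(x',\rho')$ are admissible. □

When $C=\emptyset$, we have $j=1$ in every copy. In that case the position $\rho'$ constructed above does not depend on $x'$. We use this next.

### 4.2. Coordination despite protectors

We return to the original goal of interactive learning, in which what is to be learned is the behaviour $p_i$ of the other players. Let $g$ be a further player, who hears the team and whose output at stage $t$ includes a conjecture $g(p[t])_i$ about each member $i$. As in [17], $g$ *XBc-learns* member $i$ if this conjecture is a code for $p_i$ for all but finitely many $t$.

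**Theorem 4.2.** *From $i\le n$ and a code $e$ of a recursive key, one can compute a recursive player $h_i^e$, together with his private conjectures, such that the following hold.*

1. *For all codes $e_1,\dots,e_n$ of recursive keys, the private conjectures of each of $h_1^{e_1},\dots,h_n^{e_n}$ converge to codes for the behaviour of all of them.*
2. *For every recursive player $g$ and every effectively comeagre set $G$, there are such codes, with $(\phi_{e_1},\dots,\phi_{e_n})\in G$, for which $g$ XBc-learns no member of the team.*

The set $G$ rules out solutions that are secretive only because the members happen to have related keys.

**Proof.** Use Theorem 4.1 for the task that gives $\langle x_1(0),\dots,x_n(0)\rangle$ to everyone. At each stage $t\geq1$, pair each output with an extra component of the key entry read at that stage. This component is *noise*, which the team ignores. Property $(*)$ and the remark after the proof still hold for $C=\emptyset$.

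The player $h_i^e$ follows this protocol with key $\phi_e$ and constant data $e$, and ignores $g$. Every member converges to $\langle e_1,\dots,e_n\rangle$, from which he computes codes for $p_1,\dots,p_n$ by the s-m-n theorem. This proves 1.

For 2, let $W_i$ be the recursively enumerable set of finite transcripts $p[t+1]$ such that $\phi_{g(p[t])_i}(t)$ halts with a value different from $p_i(t)$. Choose a maximal set $L\subseteq\{1,\dots,n\}$ for which there are $x$, $\rho$ and $N$ such that no transcript of length greater than $N$ produced from $(x,\rho)$ lies in $\bigcup_{i\in L}W_i$. The empty set has this property, so $L$ exists. By $(*)$ and the remark, there is a single position $\rho'$ such that the same holds for $(x',\rho')$, for every $x'$.

Let $i\notin L$. By maximality, for every $x'$ and every $\sigma$ extending $\rho'$, arbitrarily long members of $W_i$ are produced from $(x',\sigma)$.

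Now let $e=(e_1,\dots,e_n)$ be any tuple of numbers, regarded as constant data. By successive searches we can compute, uniformly in $e$, keys $\kappa^e\in G$ extending $\rho'$ whose transcript has infinitely many initial segments in $W_i$, for each $i\notin L$. By ERT, there is $e$ such that $\phi_{e_i}=\kappa^e_i$ for all $i$. Consider the team with these codes.

If $i\notin L$, then infinitely many conjectures of $g$ about $i$ are wrong. If $i\in L$ and $t$ exceeds both $N$ and the length of $\rho'$, then $\phi_{g(p[t])_i}(t)$ diverges. Otherwise, a suitable choice of the noise of player $i$ at stage $t$ would leave $p[t]$ unchanged and put $p[t+1]$ in $W_i$, contrary to the choice of $\rho'$. In both cases, $g$ does not XBc-learn $i$. □

If one member includes a code for $g$ in his data, the same proof lets the whole team learn $g$ privately as well. The players constructed in Theorems 3.3 and 3.4 of [17] thus depend on the conjectures being public. Public communication alone does not suffice for them.

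## 5. When secrecy fails

We show that three natural changes to Theorem 3.1 make it false, already for the simplest task. There are two players. The *sender* has constant data $m\in\{0,1\}$ and key $\alpha$. The *receiver* has constant data 0 and key $\beta$, and must converge to $m$. The observer is an eavesdropper.

First, category cannot be replaced by measure. The argument is a limit version of the classical one [10].

**Theorem 5.1.** *Let $\alpha$ and $\beta$ be drawn independently from two Borel probability measures. If the protocol succeeds with probability one for each $m$, then some function of finite transcripts converges to $m$ with probability one for each $m$.*

**Proof.** Choose $m$ uniformly, independently of the keys, and let $a_t=\Pr(m=1\mid p[t])$. By cut-and-paste, the event that $p[t]$ has a given value is the product of a condition on $(m,\alpha)$ and a condition on $\beta$. Given $p[t]$, the receiver's conjecture at stage $t$ is therefore independent of $m$. So it is wrong with probability at least $\mathbb E\min(a_t,1-a_t)$, and this expectation tends to 0.

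By martingale convergence, $a_t$ tends almost surely to $a=\Pr(m=1\mid p)$. It follows that $a\in\{0,1\}$, and hence $a=m$, almost surely. The eavesdropper outputs $a_t$, rounded to the nearest integer. □

Second, the exceptional keys cannot be removed.

**Theorem 5.2.** *If the protocol succeeds for all keys, then some Borel set contains every transcript for $m=0$ and no transcript for $m=1$.*

**Proof.** The two sets of transcripts are continuous images of the space of keys, so they are analytic. If they had a common element, cut-and-paste would allow the same receiver's key to be used in both runs. His conjectures would then converge to both 0 and 1. The sets are thus disjoint, and Lusin's theorem, that disjoint analytic sets are separated by a Borel set [8, 14.7], applies. □

This shows where the ratchet escapes the classical argument. Almost every transcript has a successful explanation with each value of $m$. Combining the sender from one with the receiver from the other gives a run that fails, but all such runs have keys in the nowhere dense exceptional set.

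Finally, the receiver has to react to the sender. It is not enough for him to broadcast something like a public key.

**Theorem 5.3.** *Suppose that the receiver's public outputs depend only on his key, and that the protocol succeeds on almost all keys for each $m$. Then there are $\mathbf\Sigma^0_3$ sets $A_0,A_1$ such that, for each $m$ and almost all keys, the transcript lies in $A_m\setminus A_{1-m}$.*

**Proof.** A *state* is a pair $r=(m,\rho)$ of a bit and a position. Let $X_r$ be the closure of the set of transcripts of runs that extend $r$. Call $r$ *convincing* if, in all these runs, every conjecture of the receiver after $\rho$ is $m$.

Let $A_m$ be the set of transcripts $p$ for which there is a convincing state $r$, with bit $m$, such that $p\in X_r$ and no state $s$ with the other bit satisfies $p\in X_s\subseteq X_r$. As there are countably many states, this is a $\mathbf\Sigma^0_3$ set.

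Fix $m$. The boundary of a closed set is nowhere dense, so almost every run with bit $m$, with transcript $p$, has the following two properties:

- some initial state of the run is convincing;
- whenever $p\in X_s$, all sufficiently long initial states $r$ of the run satisfy $X_r\subseteq X_s$.

The second property gives $p\notin A_{1-m}$. To prove that $p\in A_m$, let $r_1$ be a convincing initial state. Suppose that $p\in X_{r_2}\subseteq X_{r_1}$ for some state $r_2$ with bit $1-m$. Take an initial state $r_3$, extending $r_1$, with $X_{r_3}\subseteq X_{r_2}$.

Choose $\alpha$ extending the sender's part of $r_2$, and $\beta$ extending the receiver's part of $r_3$, such that the run $(1-m,\alpha,\beta)$ succeeds. Let $q$ be its transcript.

Since $X_{r_3}\subseteq X_{r_2}$, each finite part of the receiver's output under $\beta$ is also produced by a key extending his part of $r_2$. His outputs do not depend on the sender, so pairing that key with $\alpha$ reproduces the corresponding part of $q$. Hence $q\in X_{r_2}\subseteq X_{r_1}$.

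Each $q[t]$ is therefore produced by a run extending $r_1$. By cut-and-paste, the receiver's key in that run can be taken to be $\beta$, which extends his part of $r_1$. As $r_1$ is convincing, his conjectures on $q$ with key $\beta$ converge to $m$. This contradicts the success of $(1-m,\alpha,\beta)$. □

In a single copy of the protocol of Theorem 4.1, the public outputs of player 1 do not depend on what he hears. For such receivers, secrecy is therefore possible against $\mathbf\Sigma^0_2$ tests and impossible against $\mathbf\Sigma^0_3$ tests. When the players react to each other, it is possible against all tests.

## 6. Conclusion

We have shown that a team of learners does not need to be given secret channels. Provided that conjectures are private and only have to converge, public interaction supports every learning task with perfect secrecy in the sense of category. If the team must succeed for all keys, secrecy against observers that learn in the limit is still available.

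Our coalitions may pool and analyse everything they see, but they follow the protocol. We have proved nothing about members who deviate from it, for instance by probing the ratchet for its teeth. Which tasks can be learned in secret in the presence of such players?

There is also a gap between Theorems 4.1 and 5.2. A protocol that transmits a bit for all keys can be secretive against $F_\sigma$ tests, and is always broken by some Borel test. By Theorem 5.3, going beyond the third level of the Borel hierarchy would require a receiver who reacts to the sender. Can every countable level be resisted in this way?

## References

[1] George Barmpalias, Xiaoyan Zhang, Computable one-way functions on the reals, arXiv:2406.15817, 2024.

[2] Lenore Blum, Manuel Blum, Toward a mathematical theory of inductive inference, Inf. Control 28 (2) (1975) 125–155.

[3] John Case, Timo Kötzing, Learning secrets interactively. Dynamic modeling in inductive inference, Inf. Comput. 220 (2012) 60–73.

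[4] E. Mark Gold, Language identification in the limit, Inf. Control 10 (5) (1967) 447–474.

[5] Oded Goldreich, Silvio Micali, Avi Wigderson, How to play any mental game, in: Proceedings of the 19th ACM Symposium on Theory of Computing, 1987, pp. 218–229.

[6] Dima Grigoriev, Vladimir Shpilrain, Yao's millionaires' problem and decoy-based public key encryption by classical physics, Cryptology ePrint Archive, 2014/384.

[7] Joseph Y. Halpern, Kevin R. O'Neill, Secrecy in multiagent systems, ACM Trans. Inf. Syst. Secur. 12 (1) (2008).

[8] Alexander S. Kechris, Classical Descriptive Set Theory, Springer, 1995.

[9] Eyal Kushilevitz, Privacy and communication complexity, SIAM J. Discrete Math. 5 (2) (1992) 273–284.

[10] Ueli Maurer, Secret key agreement by public discussion from common information, IEEE Trans. Inf. Theory 39 (3) (1993) 733–742.

[11] Anay Mehrotra, Grigoris Velegkas, Xifan Yu, Felix Zhou, Differentially private language generation and identification in the limit, arXiv:2604.08504, 2026.

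[12] Ralph C. Merkle, Secure communications over insecure channels, Commun. ACM 21 (4) (1978) 294–299.

[13] Franco Montagna, Daniel Osherson, Learning to coordinate; a recursion theoretic perspective, Synthese 118 (1999) 363–382.

[14] Jacques Patarin, Transfinite cryptography, Cryptology ePrint Archive, 2010/001.

[15] Ronald L. Rivest, Chaffing and winnowing: confidentiality without encryption, CryptoBytes 4 (1) (1998) 12–17.

[16] Claude E. Shannon, Communication theory of secrecy systems, Bell Syst. Tech. J. 28 (4) (1949) 656–715.

[17] Eduardo Skapinakis, Secretive interaction. Players and strategies, Inf. Comput. 300 (2024) 105196.

[18] Raymond M. Smullyan, Recursion Theory for Metamathematics, Oxford University Press, 1993.

[19] Hagen Völzer, Daniele Varacca, Defining fairness in reactive and concurrent systems, J. ACM 59 (3) (2012).

[20] David P. Woodruff, Marten van Dijk, Cryptography in an unbounded computational model, in: Advances in Cryptology, EUROCRYPT 2002, Lect. Notes Comput. Sci. 2332, Springer, 2002.
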